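# Learning Mixed Equilibria in Quantum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the ranks of the states to which "follow the quantum regularized leader" (FTQL) can robustly converge. Known stability results suggest that all such states are pure. We show instead that, with three or more players, a profile of ranks can be learned if and only if *at most two* of its entries exceed one. Specifically, (*i*) in almost every quantum game, almost no trajectory converges to a state with three mixed players; and (*ii*) every other rank profile is attained, in suitable dimensions, on an open set of games and initial conditions. We also give an exact criterion for last-iterate convergence in strictly complementary zero-sum games, including network games. In almost every two-player zero-sum game, it says that all trajectories converge if and only if at least one player is pure at equilibrium. In particular, continuous-time matrix multiplicative weights converges globally to a mixed equilibrium in an open set of zero-sum games, with no averaging or optimism. The necessity of the criterion follows from Hofer's theorem on symplectic displacement energy.

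## 1. Introduction

Games in which the players prepare quantum states arise in quantum complexity theory [14] and in the training of quantum generative models [17]. The standard method for learning in such games is matrix multiplicative weights (MMW). Its time averages approach equilibrium in two-player and network zero-sum games [14, 16]. The behavior of the states that are actually prepared is much less understood.

Lotidis, Mertikopoulos and Bambos [18] studied this behavior for a class of dynamics containing MMW, called "follow the quantum regularized leader" (FTQL). They proved that only pure states can be *consistently asymptotically stable*, and they interpreted this as a purification principle. Extending a theorem of Jain, Piliouras and Sim [13], they also showed that FTQL is recurrent in zero-sum games with a full-rank equilibrium. Both results parallel the theory of finite games [7, 19], and both suggest that regularized learning cannot find mixed equilibria.

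However, the stability notion of [18] is also tested on singular initial states, which no trajectory of FTQL with a steep regularizer ever visits. An equilibrium could fail this test and still attract every trajectory of the learning process. This leaves a basic question:

> *Which mixed states can regularized learning reach, and when does it converge under pure competition?*

**Our contributions.** Our first result classifies the ranks of robust limits in games with at least three players. In almost every game, almost every convergent trajectory ends with at most two mixed players. Conversely, two players can stay mixed, with any prescribed ranks, in an open set of games. Purification therefore holds for all players but two, and the number two is sharp.

The mechanism is non-commutative. When a player approaches a pure state, the small eigenvalues of their density matrix vanish quickly, but its leading eigenvector responds to payoffs with a gain of order $1/t$. Su, Vlatakis-Gkaragkounis and Xiong [21] identified this slow alignment as an obstacle to fast convergence of optimistic MMW. Here it *causes* convergence: since $1/t$ is not integrable, a pure player can damp the oscillations of the others completely.

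Our second result concerns zero-sum games with a strictly complementary equilibrium. We show that all trajectories converge exactly when the game restricted to the equilibrium supports has no strategic interaction. Otherwise, non-convergent trajectories are dense. The proof uses the Hamiltonian structure of regularized learning, found in finite games by Hofbauer [9] and by Bailey and Piliouras [3]. Feng, Piliouras and Wang [6] used linear symplectic non-squeezing to bound covariances along such dynamics. We need a nonlinear rigidity theorem, due to Hofer [10], because the scores escape to infinity.

As in [18], time is continuous throughout. Complete proofs are given in the appendices.

## 2. Preliminaries

**Notation.** We write $\mathbb H^d$ for the Hermitian $d\times d$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}[AB]$ and associated norm $\|\cdot\|$. The traceless part of $A$ is $A^\circ$. For tuples of matrices, products are taken componentwise and inner products are summed.

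**Quantum games.** There are $N\ge2$ players. Player $i$ chooses a state in
$$\mathcal X_i=\{X_i\in\mathbb H^{d_i}:X_i\succeq0,\ \operatorname{tr}X_i=1\},\qquad d_i\ge2,$$
and we put $\mathcal X=\prod_i\mathcal X_i$. A player is *pure* at $X$ if $\operatorname{rank}X_i=1$ and *mixed* otherwise. Payoffs are
$$u_i(X)=\operatorname{tr}[R_i(X_1\otimes\dots\otimes X_N)]=\langle V_i(X),X_i\rangle,$$
where $R_i$ is Hermitian and the payoff gradient $V_i$ does not depend on $X_i$. We identify a game with $R=(R_1,\dots,R_N)$. Open sets and null sets of games refer to this real vector space, or to a specified linear subspace.

**Nash equilibrium.** Define the *slack matrices* $G_i(X)=u_i(X)I-V_i(X)$. A state $X^*$ is a Nash equilibrium exactly when $G_i(X^*)\succeq0$ for all $i$, and then $G_i(X^*)X_i^*=0$. It is *strictly complementary* if, in addition, $\ker G_i(X^*)=\operatorname{im}X_i^*$ for all $i$. This is a standard nondegeneracy condition for semidefinite programs and games [1, 12].

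## 3. Learning dynamics

**Regularized learning.** Player $i$ has a regularizer $h_i(X_i)=\operatorname{tr}\theta_i(X_i)$. We always assume that $\theta_i$ is continuous on $[0,1]$ and smooth on $(0,1]$, with
$$\inf\theta_i''>0,\qquad\theta_i'(0^+)=-\infty,\qquad\theta_i''(0^+)=+\infty .$$
For one construction we also use the tail condition
$$\theta_i'(x)=O(x^{-1/2})\quad\text{as }x\to0^+.\tag{T}$$
All these conditions hold for $\theta(x)=x\log x$, which gives MMW, and for the Tsallis regularizers with exponent in $[1/2,1)$.

Let $h=\sum_ih_i$ and $\mathcal Y=\prod_i\mathbb H^{d_i}$. For $Y\in\mathcal Y$, let $h^*(Y)$ be the maximum of $\langle Y,X\rangle-h(X)$ over $\mathcal X$, and let $Q(Y)$ be the maximizer. The dynamics of [18] are
$$\dot Y=V(X),\qquad X=Q(Y).\tag{FTQL}$$
The map $Q=\nabla h^*$ is Lipschitz. Moreover, $X_i=Q_i(Y_i)$ is the unique positive-definite state with
$$\theta_i'(X_i)-Y_i\in\mathbb RI.\tag{1}$$

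**The Fenchel coupling.** For $P\in\mathcal X$, set $F(P,Y)=h(P)+h^*(Y)-\langle P,Y\rangle$. If $\mu>0$ is a strong convexity constant of $h$, then [18, Proposition A.1 and Lemma 1] give
$$F(P,Y)\ge\tfrac\mu2\|Q(Y)-P\|^2,\qquad\tfrac{d}{dt}F(P,Y(t))=\langle V(X(t)),X(t)-P\rangle.\tag{2}$$
In particular, the limit of a convergent trajectory is a Nash equilibrium, since otherwise some $F(P,Y(t))$ would tend to $-\infty$.

## 4. The ranks of learnable equilibria

We are interested in outcomes that require no exact tuning of either the payoffs or the initialization. The functions $\theta_i$ are fixed in what follows.

**Definition 1.** A profile of positive integers $r=(r_1,\dots,r_N)$ is *learnable* if, for some dimensions $d_1,\dots,d_N$, there is a positive-measure set of games in each of which a positive-measure set of initial scores leads to a limit with ranks $r$.

**Theorem 1.** *Under (T), and for $N\ge3$, a rank profile is learnable if and only if at most two of its entries exceed one. More precisely, the following hold for every $N\ge2$.*

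1. *Fix any dimensions. In almost every game, the initial scores for which $X(t)$ converges to a state with three or more mixed players form a null set. This part does not require (T).*

2. *Assume (T). Let $r$ have at most two entries greater than one, and at least one entry equal to one. Suppose that $d_i=r_i$ whenever $r_i>1$, and that*
$$\sum_{j:\,r_j=1}2(d_j-1)\ \ge\ \sum_i(r_i^2-1).\tag{3}$$
*Then there is a nonempty open set $\mathcal U$ of games, each with a strictly complementary equilibrium $X^*$ of ranks $r$, such that*
$$\|X(t)-X^*\|=O(t^{-1/6})$$
*for all $Y(0)$ in a fixed neighborhood of $0$. If $N=2$ and one player is mixed, $\mathcal U$ contains a zero-sum game.*

For example, a player of dimension four can make two qubit players converge to full-rank states, starting from the usual initialization $Y(0)=0$. We have not optimized the exponent $1/6$.

Part 2 is compatible with [18, Theorem 2]. Freezing the pure players exactly at their equilibrium states removes the damping, and consistent asymptotic stability includes such initializations. They do not correspond to any finite score.

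**Proof sketch.** For Part 1, the Jacobian $J$ of the score dynamics extends continuously to singular states and has trace zero. If it has no unstable eigenvalue, its spectrum is imaginary, so $\operatorname{tr}J^3=0$. But $\operatorname{tr}J^3$ is a sum over triangles of players, and it is generically nonzero as soon as three players are mixed.

For Part 2, suppose first that the two mixed players have equal ranks. Their linearized dynamics are an oscillator $\dot x=Ax$. The leading eigenvector of a pure player can record the running average $\bar x$ of $x$. Feeding this average back into the payoffs gives
$$\dot x=A(x-\kappa\bar x)\approx Ax-\kappa x/t.$$
This resembles the anchoring term of Ryu, Yuan and Yin [20], although no player's learning rule has been changed. When the ranks differ, the extra coordinates $s$ satisfy $(t\dot s)^{\cdot}\approx-\nu^2s$. This is a Bessel equation, whose solutions decay like $t^{-1/4}$. Appendix C shows that both effects survive the nonlinear terms and all small perturbations of the game.

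## 5. Convergence in zero-sum games

In a generic finite two-player zero-sum game, the equilibrium supports have equal sizes. Thus both players are pure or both are mixed. Quantum games have a third robust possibility, in which only one player is mixed, and it turns out to be globally convergent.

We work with *zero-sum network games*. The players are the vertices of a graph without isolated vertices, and each edge carries a zero-sum game:
$$V_i(X)=\sum_{j\sim i}M_{ij}X_j,\qquad M_{ji}=-M_{ij}^*.$$
Here $M_{ij}:\mathbb H^{d_j}\to\mathbb H^{d_i}$ is linear and $M_{ij}^*$ is its adjoint. A single edge gives the two-player case.

**Definition 2.** Given an equilibrium $X^*$, let $\mathcal T_i$ be the space of traceless Hermitian matrices supported on $\operatorname{im}X_i^*$. We call $X^*$ *flat* if $\langle E_i,M_{ij}E_j\rangle=0$ for every edge $\{i,j\}$ and all $E_i\in\mathcal T_i$, $E_j\in\mathcal T_j$.

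An edge with a pure endpoint satisfies this condition automatically, since then $\mathcal T_i=0$ for that endpoint.

**Theorem 2.** *Consider a zero-sum network game with a strictly complementary equilibrium $X^*$.*

1. *If $X^*$ is flat, every trajectory of (FTQL) converges to a Nash equilibrium with the same supports as $X^*$.*
2. *If $X^*$ is not flat, the initial scores for which $X(t)$ does not converge are dense in $\mathcal Y$.*

The criterion is independent of the regularizers, and the equilibrium need not be unique. For generic games, it only involves ranks.

**Corollary 1.** *Almost every zero-sum game on a given graph has a unique equilibrium, and all its trajectories converge if and only if no two adjacent players are both mixed there.*

*Moreover, if $2(d_2-1)\ge d_1^2-1$, there is a nonempty open set of two-player zero-sum games in which every trajectory converges to an equilibrium where player 1 has full rank.*

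The smallest case of the second statement is a qubit playing against a qutrit.

**Example 5.1 (Adversarial state learning).** A generator $X_1$ tries to reproduce a target state $\rho$, and pays $\langle X_2,\rho-X_1\rangle$ to a discriminator $X_2$. Let $\Pi_\rho$ project onto $\operatorname{im}\rho$. The pair $X_1^*=\rho$, $X_2^*\propto I+\Pi_\rho$ is a strictly complementary equilibrium, and it is flat exactly when $\rho$ has rank one. Hence FTQL converges from every initialization if and only if the target is pure. This agrees with the cycling reported for mixed targets by Braccia, Caruso and Banchi [5] in a related model. ◊

**Proof sketch.** The Fenchel coupling shows that the weight placed outside the equilibrium supports is integrable in time. Hence there are time windows of length about $\sqrt t$ on which this weight is mostly $o(1/t)$. In the flat case, the state is nearly constant on these windows, and we show that its limiting value is the limit of the whole trajectory.

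In the non-flat case, suppose that a ball of initial scores converges. Then the image of the ball eventually becomes so thin that a Hamiltonian of arbitrarily small oscillation moves it off itself. Hofer's theorem forbids this. The details are in Appendix D.

## 6. Concluding remarks

The motion of eigenvectors allows regularized learning to reach mixed quantum equilibria, and generically it can sustain at most two mixed players. Two questions remain open. First, we do not know whether both players of a *two-player* game can stay mixed in the sense of Definition 1. Theorem 2 excludes open basins in generic zero-sum games, but not basins of positive measure with empty interior. Second, our zero-sum criterion does not cover games without a strictly complementary equilibrium.

## Appendix A. Regularized best responses and generic games

We first extend the derivative of $Q$, computed in [18, Theorem 1], to singular states.

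**Lemma A.1.** *The map $Q_i$ is smooth, and $DQ_i(Y_i)=L_i(Q_i(Y_i))$ for an operator-valued function $L_i$ that is continuous on all of $\mathcal X_i$. The image of $L_i(X_i)$ consists of traceless matrices. If $E\ne0$ is traceless and supported on $\operatorname{im}X_i$, then $\langle E,L_i(X_i)E\rangle>0$.*

*Proof.* We drop the player index. For $x,y>0$, let $k(x,y)=(x-y)/(\theta'(x)-\theta'(y))$, with $k(x,x)=1/\theta''(x)$. Put $k(x,y)=0$ if $xy=0$. This function is continuous on $[0,1]^2$: on the axes away from the origin because $\theta'(0^+)=-\infty$, and at the origin because $\theta''(0^+)=\infty$.

Let $X$ have eigenvalues $x_\alpha$. In an eigenbasis of $X$, let $K_X$ multiply the $(\alpha,\beta)$ entry of a matrix by $k(x_\alpha,x_\beta)$. Approximating $k$ uniformly by polynomials shows that $K_X$ is continuous in $X$. For $X\succ0$, the derivative of $X\mapsto\theta'(X)$ is $K_X^{-1}$ [4, Chapter V]. The implicit function theorem applied to (1) now shows that $Q$ is smooth, with
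$$L(X)B=K_XB-\frac{\langle I,K_XB\rangle}{\langle I,K_XI\rangle}K_XI .$$
The denominator is positive on all of $\mathcal X$, so this formula gives the continuous extension. Finally, $K_X$ is positive definite on matrices supported on $\operatorname{im}X$ and vanishes on their orthogonal complement. The last claim is therefore the strict Cauchy–Schwarz inequality. ∎

Thus (FTQL) defines a complete smooth flow $\psi_t$ on $\mathcal Y$.

Next we give a dimension count in the style of Harsanyi [8]. Let $\mathcal G$ be the space of all games, or the space of zero-sum games on a fixed graph. For each traceless tuple $A\in\mathcal Y$, there is a game $R^A\in\mathcal G$, linear in $A$, with $V_i^\circ\equiv A_i$. It pays $\langle A_i,X_i\rangle$ to player $i$, at the expense of a fixed neighbor in the zero-sum case. Let $\mathcal G_0$ be the space of these games.

For a rank profile $r$, let $\mathcal B_r$ be the manifold of pairs $(X,G)\in\mathcal X\times\mathcal Y$ with $\operatorname{rank}X_i=r_i$ and $G_iX_i=0$ for all $i$.

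**Lemma A.2.** *Let $\mathcal N\subset\mathcal G\times\mathcal B_r$ be a null Borel set that is invariant under translation by $\mathcal G_0$. Then almost no game $R\in\mathcal G$ has an equilibrium $X$ with $(R,X,G(X))\in\mathcal N$.*

*Proof.* Choose a complement $\mathcal G_1$ of $\mathcal G_0$. By Fubini's theorem, $\mathcal N_1=\mathcal N\cap(\mathcal G_1\times\mathcal B_r)$ is null in $\mathcal G_1\times\mathcal B_r$. Every game in question lies in the image of $\mathcal N_1$ under the smooth map
$$(R',X,G)\longmapsto R'+R^A,\qquad A=-(G+V^{R'}(X))^\circ ,$$
where $V^{R'}$ is the payoff field of $R'$. The domain and target of this map have equal dimension, because
$$\dim\mathcal B_r=\sum_i\big[(2d_ir_i-r_i^2-1)+(d_i-r_i)^2\big]=\sum_i(d_i^2-1)=\dim\mathcal G_0 .$$
Hence the image of $\mathcal N_1$ is null. ∎

## Appendix B. Equilibria with three mixed players

Let $L(X)$ be block diagonal with blocks $L_i(X_i)$, and put $J(X)=DV(X)L(X)$. This operator is continuous on $\mathcal X$, and the Jacobian of (FTQL) at $Y$ is $J(Q(Y))$. Singular states have no corresponding point in score space, so we replace the usual stable manifold theorem by a direct cone argument.

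**Lemma B.1.** *If $J(P)$ has an eigenvalue with positive real part, there is $\rho>0$ such that*
$$\mathcal K=\{Y:\|Q(\psi_tY)-P\|\le\rho\text{ for all }t\ge0\}$$
*is a null set.*

*Proof.* Split $\mathcal Y=\mathcal Y^+\oplus\mathcal Y^-$ according to the eigenvalues of $J(P)$ with positive and with nonpositive real part. Choose $a>0$ and an inner product, with norm $|\cdot|$, for which the splitting is orthogonal and
$$(b,J(P)b)\ge3a|b|^2\ \text{ on }\mathcal Y^+,\qquad(b,J(P)b)\le a|b|^2\ \text{ on }\mathcal Y^-.$$
Since $J(P)$ is injective on $\mathcal Y^+$, so is $L(P)$. Hence there are $c>0$ and $\gamma\in(0,1)$ such that $\|L(P)b\|\ge2c|b|$ on the cone $\mathcal C=\{|b^-|\le\gamma|b^+|\}$.

Choose $\delta>0$ so that $\|X-P\|\le\delta$ implies, for all $b$,
$$|(J(X)-J(P))b|\le\tfrac14a\gamma|b|,\qquad\|(L(X)-L(P))b\|\le c|b|.$$
Since $Q$ is Lipschitz, there is $l>0$ such that $|b|\le l$ implies $\|Q(Y+b)-Q(Y)\|\le\delta/2$ for all $Y$. Take $\rho<\min\{\delta/2,\,cl/2\}$.

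Suppose that the closed set $\mathcal K$ has positive measure. By Steinhaus' theorem, $\mathcal K-\mathcal K$ contains a neighborhood of zero. We can thus choose two trajectories starting in $\mathcal K$ whose difference $b(t)$ satisfies $b(0)\in\mathcal Y^+$ and $0<|b(0)|<l$.

While $|b|\le l$, the segment between the two scores is mapped by $Q$ into the $\delta$-ball around $P$. If also $b\in\mathcal C$, then $|\dot b-J(P)b|\le\frac12a\gamma|b^+|$. Consequently,
$$\tfrac d{dt}|b^+|\ge\tfrac52a|b^+|\ \text{ in }\mathcal C,\qquad\tfrac d{dt}|b^-|\le\tfrac32a|b^-|\ \text{ on }\partial\mathcal C .$$
So $b$ stays in $\mathcal C$ until $|b|=l$, which happens in finite time. At that time, integrating $DQ$ along the segment shows that the two states are at least $cl>2\rho$ apart. This contradicts the definition of $\mathcal K$. ∎

*Proof of Theorem 1, Part 1.* The set of states at which $J$ has an unstable eigenvalue is covered by countably many of the open balls given by Lemma B.1. A trajectory converging to such a state belongs, at some integer time, to one of the corresponding null sets. Since each $\psi_t$ is a diffeomorphism, the initial scores of these trajectories form a null set.

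It remains to show that, in almost every game, every equilibrium with three mixed players has an unstable eigenvalue. The diagonal blocks of $J$ vanish, so $\operatorname{tr}J=0$. If no eigenvalue has positive real part, all are purely imaginary. Then $\operatorname{tr}J^3$ is both real and imaginary, so it is zero.

Fix a state $X$ at which players $1,2,3$, say, are mixed. The quantity $\operatorname{tr}J(X)^3$ is a polynomial in $R$. It is invariant under $\mathcal G_0$, because $L(X)$ has traceless image. To see that it is not identically zero, choose nonzero traceless matrices $E_i$ supported on $\operatorname{im}X_i$. Take
$$u_i(X')=\langle E_i,X_i'\rangle\langle E_{i+1},X_{i+1}'\rangle\qquad(i=1,2,3,\text{ cyclically}),$$
and give all other players zero payoff. By Lemma A.1,
$$\operatorname{tr}J(X)^3=3\prod_{i=1}^3\langle E_i,L_i(X_i)E_i\rangle>0 .$$
By Fubini's theorem, $\{\operatorname{tr}J^3=0\}$ is therefore null in $\mathcal G\times\mathcal B_r$ for each of the finitely many profiles $r$ with three or more mixed players. Lemma A.2 completes the proof. ∎

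## Appendix C. Attracting mixed equilibria

We now prove Part 2 of Theorem 1. The dynamics will split into fast oscillations, slow oscillations and a drift. We control the first two by approximate energies, built by the classical method of normal forms [2].

**Step 1: The reference game.** Relabel the players so that $r_1\ge r_2\ge\cdots$. Put $n=r_2^2-1$, $k=r_1^2-r_2^2$ and $\mathcal P=\{j:r_j=1\}$. Variables of dimension zero, and the estimates concerning them, are omitted below.

If player 1 is mixed, choose orthonormal coordinates $(a_0,a_1)\in\mathbb R^k\times\mathbb R^n$ for $X_1^\circ$. If player 2 is mixed, choose orthonormal coordinates $a_2\in\mathbb R^n$ for $X_2^\circ$. For $j\in\mathcal P$, fix a unit vector $e_j$ and set
$$G_j^0=I-e_je_j^\dagger,\qquad\mathcal O_j=\{ze_j^\dagger+e_jz^\dagger:z\perp e_j\}.$$
By (3), we can choose $k+2n$ orthonormal vectors in $\bigoplus_j\mathcal O_j$. Let $(\xi_0,\xi_1,\xi_2)\in\mathbb R^k\times\mathbb R^n\times\mathbb R^n$ be the inner products of $(X_j)_{j\in\mathcal P}$ with these vectors.

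Let $\Omega$ and $\Lambda$ be positive diagonal matrices of sizes $n$ and $k$, each with rationally independent diagonal entries. Put $\kappa=4/5$ and $\gamma=\sum_{j\in\mathcal P}\langle G_j^0,X_j\rangle$. In the reference game $R^0$, the mixed players receive
$$u_1=a_1\cdot\Omega(a_2-\kappa\xi_2)+a_0\cdot\Lambda\xi_0+\gamma,\qquad u_2=-a_2\cdot\Omega(a_1-\kappa\xi_1),$$
and each $j\in\mathcal P$ receives
$$u_j=a_1\cdot\xi_1+a_2\cdot\xi_2-a_0\cdot\Lambda\xi_0-\gamma .$$
These payoffs are affine in each player's state, so they define a quantum game. It is zero-sum if $N=2$ and one player is mixed.

**Step 2: Local coordinates.** Let $R$ be close to $R^0$. We discard multiples of the identity from all scores. Let $(s,x_1)$ and $x_2$ be the coordinates of the mixed players' scores in the bases above, and put $x=(x_1,x_2)$. For $j\in\mathcal P$, let $y_j=Y_j/t$ and $y_j^0=-(G_j^0)^\circ$.

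Near $y_j^0$, the top eigenvalue of $y_j$ is simple, with a gap of at least $1/2$. Its eigenprojector $\operatorname{br}(y_j)$ is smooth, and its derivative at $y_j^0$ is the orthogonal projection onto $\mathcal O_j$. By (1), each eigenvalue $\lambda$ of $X_j$ other than the largest satisfies $\theta_j'(\lambda)\le\theta_j'(1)-t/2$. So (T) gives, uniformly,
$$X_j=\operatorname{br}(y_j)+O(t^{-2}).$$
Let $\tilde X$ be $X$ with each $X_j$, $j\in\mathcal P$, replaced by $\operatorname{br}(y_j)$. Up to errors $O(t^{-2})$,
$$\dot Y_i=V_i(\tilde X)^\circ\quad(i\notin\mathcal P),\qquad t\dot y_j=V_j(\tilde X)^\circ-y_j\quad(j\in\mathcal P).\tag{C.1}$$

Write $y-y^0=(b_0,b_1,b_2,b_\perp)$, using the chosen orthonormal vectors and their orthogonal complement. Put $c_i=1/\theta_i''(1/r_i)$. For $R^0$, the right-hand side of (C.1) vanishes at the origin, and its linearization is
$$\begin{aligned}
\dot x_1&=\Omega(c_2x_2-\kappa b_2),&\dot x_2&=-\Omega(c_1x_1-\kappa b_1),&\dot s&=\Lambda b_0,\\
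t\dot b_i&=c_ix_i-b_i\ \ (i=1,2),&t\dot b_0&=-c_1\Lambda s-b_0,&t\dot b_\perp&=-b_\perp .
\end{aligned}\tag{C.2}$$
This linear map is invertible because $\kappa\ne1$. The zero therefore persists, smoothly in $R$. At this zero, the mixed players are indifferent between all states, and each other player uses a unique best response. So $\tilde X$ is a strictly complementary equilibrium $X^*$ of ranks $r$. We translate coordinates to place it at the origin for every $R$.

Let $(f_0,f_1)$ be the $(s,x_1)$ components of (C.1). Both are affine in $a_2$ with coefficients depending on $y$, and the coefficient of $a_2$ in $f_1$ is close to $\Omega$. Hence
$$f_0=\Gamma(y)f_1+w(y)$$
for smooth $\Gamma$ and $w$, with $\Gamma\equiv0$ at $R^0$. Replace $s$ by $s-\Gamma(y)x_1$. By (C.2), we may use $w$ and $\eta=(b_1,b_2,b_\perp)$ as coordinates for $y$. With $p=(s,w,\eta)$, the dynamics become
$$\dot x=f(x,p)+O(t^{-2}),\qquad\dot p=(w,0,0)+t^{-1}g(x,p)+O(t^{-2}).\tag{C.3}$$
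The functions $f$ and $g=(g_s,g_w,g_\eta)$ are smooth, also in $R$, and have the following properties.

* For every $R$, they vanish at the origin, and $\partial_xf$ has zero diagonal blocks everywhere. The latter holds because no player's gradient depends on that player's own score.
* For $R^0$, we have $g_s\equiv0$, and the linear part of $g_w$ is $-c_1\Lambda^2s-w$. The linear parts of $f$ and $g_\eta$ are those in (C.2).

By the *reference point* we mean the origin in the game $R^0$.

**Step 3: Centering the oscillations.** Let $x^*(p)$ be the local solution of $f(x^*(p),p)=0$. We refine it to a smooth function $\chi(p,\varepsilon)$, where $\varepsilon$ stands for $1/t$, with a small residual
$$e[\chi]=f(\chi,p)-\partial_s\chi\,w-\varepsilon\,\partial_p\chi\,g(\chi,p).$$
Let $\mathcal I_m$ be the ideal of smooth functions generated by the monomials $w^\alpha\varepsilon^\beta$ with $|\alpha|+2\beta\ge m$. The operators $w\partial_s$ and $\varepsilon\partial_p$ map $\mathcal I_m$ into $\mathcal I_{m+1}$. Hence, if $\chi-x^*\in\mathcal I_1$ and $e[\chi]\in\mathcal I_m$ with $m\geq1$, the function
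$$\chi-\partial_xf(x^*,p)^{-1}e[\chi]$$
has residual in $\mathcal I_{m+1}$. Start with $\chi=x^*$ and apply this correction three times. We obtain
$$e[\chi]=O(|w|^4+\varepsilon^2),\qquad\chi(0,\varepsilon)=0,\qquad\chi=x^*\ \text{ when }w=0,\ \varepsilon=0 .$$

Put $\bar g(p)=g(\chi(p,0),p)$, and let $s^*(\eta)$ be the local solution of $\bar g_w(s^*(\eta),0,\eta)=0$. Set $\beta=\bar g_s-Ds^*\,\bar g_\eta$. At the reference point, $\partial_xg_s$ and $\partial_xg_w$ vanish, and $x_i^*=\kappa b_i/c_i$ to first order. So, at that point,
$$\begin{gathered}
\partial_p\chi\,\partial_xg=\kappa I,\qquad\partial_s\bar g_w=-c_1\Lambda^2,\qquad\partial_w\bar g_w=-I,\\
Ds^*=0,\qquad\partial_s\beta=0,\qquad\partial_\eta\bar g_\eta=\operatorname{diag}(-\tfrac15I,-I).
\end{gathered}\tag{C.4}$$

Define the fast variable $v$ and the slow variable $\zeta=(q,\sigma)$ by
$$v=x-\chi(p,1/t),\qquad q=s-s^*(\eta),\qquad\sigma=t^{1/2}w+t^{-1/2}\big(\beta(p)+q/4\big).$$
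In Steps 4 and 5 we work at times $t\ge t_0$ at which
$$|v|\le2t^{-3/4},\qquad|\zeta|\le2t^{-1/5},\qquad|\eta|\le\delta.\tag{C.5}$$
These bounds imply $w=O(t^{-7/10})$ and $|(x,p)|=O(\delta+t^{-1/5})$. In particular, they keep the trajectory inside our coordinate neighborhood.

From now on, $o(1)$ denotes a quantity that can be made uniformly small by taking $\delta$, $1/t_0$ and $\|R-R^0\|$ small. The constants in $O(\cdot)$ are uniform in these parameters. For instance, $\dot p=(w,0,0)+o(1)/t$.

**Step 4: The slow energy.** By (C.3) and (C.5),
$$\dot p=(w,0,0)+t^{-1}\bar g(p)+O(t^{-7/4}).$$
Let $\tilde w=w+\beta/t$ and $\Phi(q,\eta)=\bar g_w(s^*(\eta)+q,0,\eta)$. Using (C.4), we get
$$\dot q=\tilde w+O(t^{-7/4}),\qquad t\dot{\tilde w}=\Phi(q,\eta)-\tilde w+o(1)|\tilde w|+O(t^{-3/4}).$$
Since $\sigma=t^{1/2}\tilde w+t^{-1/2}q/4$, this becomes
$$\dot\zeta=t^{-1/2}\big(\sigma,\Phi(q,\eta)\big)-\frac{\zeta}{4t}+o(1)\frac{|\zeta|}t+O(t^{-5/4}).\tag{C.6}$$

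We have $\Phi(0,\eta)=0$, and $\partial_q\Phi(0,\eta)$ is close to $-c_1\Lambda^2$. Its eigenvalues $-\nu_l^2$ are therefore simple and negative. Moreover, the $\nu_l$ satisfy no nontrivial integer relation $\sum m_l\nu_l=0$ with $\sum|m_l|\le4$.

Consider the operator
$$\mathcal D_s=\sigma\cdot\partial_q+\big(\partial_q\Phi(0,\eta)q\big)\cdot\partial_\sigma$$
on polynomials in $\zeta$ of degree at most four. It is diagonalizable and preserves homogeneous degree. In eigencoordinates, its kernel consists of polynomials in the quantities $\sigma_l^2+\nu_l^2q_l^2$, all of which are even in $\sigma$. It also exchanges even and odd polynomials in $\sigma$. Thus $\mathcal D_s^2$ is invertible on odd polynomials, and we obtain:

> (∗) Every polynomial of degree at most four that is odd in $\sigma$ is $\mathcal D_s$ of an even one. The solution has the same homogeneous degrees and depends smoothly on the parameters.

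Start with $H_2=\sum_l(\sigma_l^2+\nu_l^2q_l^2)$. Differentiation along the field $(\sigma,\Phi)$ sends even functions to odd ones. By (∗), we can successively add even cubic and quartic terms to obtain $H(\zeta,\eta)$ with
$$\partial_\zeta H\cdot(\sigma,\Phi)=O(|\zeta|^5).$$
We measure $\zeta$ in the norm given by $H_2$ at the reference point, so that $H=(1+o(1))|\zeta|^2$. Then (C.6) yields
$$\dot H=-\big(\tfrac12+o(1)\big)\frac Ht+O\big(t^{-1/2}|\zeta|^5+t^{-5/4}|\zeta|\big)=-\big(\tfrac12+o(1)\big)\frac Ht+O(t^{-29/20}).\tag{C.7}$$

**Step 5: The fast energy.** Let $Av$ and $f^{(2)}(v)$ be the linear and quadratic terms in $v$ of $f(\chi+v,p)$. Since $e[\chi]=O(t^{-2})$ and $|v|^2=o(1)/t$, equations (C.3) and (C.4) give
$$\dot v=Av+f^{(2)}(v)-\frac\kappa tv+o(1)\frac{|v|}t+O(t^{-2}).$$

At the reference point, $A$ has the simple eigenvalues $\pm\mathrm i\sqrt{c_1c_2}\,\Omega_{jj}$. In general, $A$ is real with two zero diagonal blocks, so its spectrum is symmetric about the imaginary axis. Its eigenvalues therefore remain simple and *exactly* imaginary. Call them $\pm\mathrm i\omega_j$. No sum $\pm\omega_j\pm\omega_l\pm\omega_m$ vanishes.

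Choose nonzero complex-valued linear forms $\phi_j$, smooth in the parameters, with $\phi_j(Av)=\mathrm i\omega_j\phi_j(v)$. Put $I_j=|\phi_j(v)|^2$ and $\mathcal D_f=(Av)\cdot\partial_v$, so that $\mathcal D_fI_j=0$. We make three corrections to $I_j$.

First, $\mathcal D_f$ is invertible on cubic forms. So there is a cubic form $C_j$ with $\mathcal D_fC_j=-\partial_vI_j\cdot f^{(2)}$.

Second, expand $\partial_sI_j=2\operatorname{Re}(\bar\phi_j\,\partial_s\phi_j)$ in products of the forms $\phi_l$ and $\bar\phi_l$. Every product that occurs, apart from $I_j$, is an eigenvector of $\mathcal D_f$ with nonzero eigenvalue. Hence
$$\partial_sI_j\cdot w=(\alpha_j\cdot w)I_j-\mathcal D_f(B_j\cdot w),$$
where $\alpha_j(p,\varepsilon)$ is a smooth real vector and $B_j$ is a vector of real quadratic forms in $v$ with smooth coefficients.

Let $\tilde I_j=I_j+B_j\cdot w+C_j$. Each of $|v|^2$, $|v||w|$, $|w|^2$ and $|\dot w|$ is $o(1)/t$. Differentiation therefore gives
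$$\frac d{dt}\tilde I_j=\Big(\alpha_j\cdot w-\frac{2\kappa}t\Big)\tilde I_j+o(1)\frac{|v|^2}t+O(t^{-2}|v|).\tag{C.8}$$

Third, the term $\alpha_j\cdot w$ may exceed the damping, but it is almost a time derivative. We have $w=t^{-1/2}\sigma+o(1)/t$ and $(|q|^2+|w|+1/t)|w|=O(t^{-11/10})$. Expanding $\alpha_j$ about $q=0$, $w=0$, $\varepsilon=0$ gives
$$\alpha_j\cdot w=t^{-1/2}\big(\alpha_j^0(\eta)+\alpha_j^1(\eta)q\big)\cdot\sigma+o(1)/t .$$
By (∗), the polynomial on the right is $\mathcal D_s\Psi_j$, where $\Psi_j$ is even in $\sigma$ and has only linear and quadratic terms. In particular, $\partial_\sigma\Psi_j=O(|\zeta|)$. So (C.6) implies
$$\dot\Psi_j=\alpha_j\cdot w+O(t^{-1/2}|\zeta|^3)+o(1)/t=\alpha_j\cdot w+o(1)/t .$$

Now set $K=\sum_je^{-\Psi_j}\tilde I_j$. We measure $v$ in the norm given by $\sum_jI_j$ at the reference point, so that $K=(1+o(1))|v|^2$. Since $2\kappa=8/5$, equation (C.8) yields
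$$\dot K=-\big(\tfrac85+o(1)\big)\frac Kt+O(t^{-11/4}).\tag{C.9}$$

**Step 6: A trapping region.** The drift satisfies $t\dot\eta=\bar g_\eta(s^*(\eta),0,\eta)+O(t^{-1/5})$. By (C.4), for $\delta$ and $\|R-R^0\|$ small,
$$t\tfrac d{dt}|\eta|\le-\tfrac16|\eta|+O(t^{-1/5}).\tag{C.10}$$
Fix $\delta$, a neighborhood of $R^0$ and a lower bound on $t_0$ such that (C.10) holds and the $o(1)$ terms above are less than $1/100$ in absolute value. Consider the inequalities
$$H<t^{-2/5},\qquad K<t^{-3/2},\qquad|\eta|<\delta.\tag{C.11}$$
Within the region (C.5), they imply that (C.5) holds strictly.

If $t_0$ is large enough, none of these inequalities can be the first to fail. For $H$, this follows from (C.7), since $\frac12-\frac1{100}>\frac25$ and $\frac{29}{20}>\frac75$. For $K$, it follows from (C.9), since $\frac85-\frac1{100}>\frac32$ and $\frac{11}4>\frac52$. For $\eta$, it follows from (C.10).

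Thus a trajectory that satisfies (C.5) and (C.11) at time $t_0$ satisfies them forever. Integrating (C.10) gives $|\eta|=O(t^{-1/6})$, and hence $\|X(t)-X^*\|=O(t^{-1/6})$.

Finally, in the game $R^0$, the trajectory from $Y(0)=0$ has $Y_i=0$ for the mixed players and $Y_j=ty_j^0$ for $j\in\mathcal P$. So $v$, $\zeta$ and $\eta$ vanish at time $t_0$. By continuous dependence, (C.5) and (C.11) hold at time $t_0$ for all $(R,Y(0))$ near $(R^0,0)$. This proves Part 2 of Theorem 1. ∎

## Appendix D. Zero-sum games

In this appendix, $V$ is a skew-adjoint linear operator on $\mathcal Y$, and $X^*$ is strictly complementary. We use the following notation:

* $\mathcal E$ is the set of Nash equilibria.
* $\Pi_i$ projects onto $\operatorname{im}X_i^*$, and $\Pi_i^\perp=I-\Pi_i$.
* $\mathcal F=\{X\in\mathcal X:X=\Pi X\Pi\}$ is the face containing $X^*$ in its relative interior.
* $\pi$ is the orthogonal projection of $\mathcal Y$ onto $\mathcal T=\prod_i\mathcal T_i$.
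* $\ell(X)=\langle\Pi^\perp,X\rangle$ is the weight outside the supports, and $\ell(t)=\ell(X(t))$.

Flatness means that $\pi V\pi=0$. Positive semidefiniteness gives $\|\Pi^\perp X\Pi\|^2\le\ell(X)$, and therefore $\operatorname{dist}(X,\mathcal F)=O(\sqrt{\ell(X)})$.

**Step 1: Consequences of the Fenchel coupling.** The payoffs sum to zero and $V$ is skew-adjoint. So (2) gives, for every $P\in\mathcal X$,
$$\tfrac d{dt}F(P,Y(t))=\langle V(P),X(t)\rangle=-\langle G(P),X(t)\rangle.\tag{D.1}$$
This is nonpositive for $P\in\mathcal E$. Taking $P=X^*$ and using strict complementarity, we obtain
$$\int_0^\infty\ell(t)\,dt<\infty.\tag{D.2}$$
For $P\in\mathcal E$, skew-adjointness also gives $\langle G(P),X^*\rangle+\langle G(X^*),P\rangle=0$. Both terms are nonnegative, so both vanish. It follows that
$$\mathcal E\subset\mathcal F,\qquad\pi V(P)=0\quad\text{for all }P\in\mathcal E.\tag{D.3}$$

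Let $Q_{\mathcal F}:\mathcal T\to\mathcal F$ be the regularized best response restricted to $\mathcal F$. It is continuous, and it is injective by (1) applied on the supports. Restrict the maximum defining $h^*$ to $\mathcal F$ and apply (2) on that face. This gives
$$F(P,Y)\ge\tfrac\mu2\|Q_{\mathcal F}(\pi Y)-P\|^2\qquad(P\in\mathcal F).\tag{D.4}$$
Testing the same maximum at $X^*+c\,\pi Y/\|\pi Y\|$, for a small fixed $c>0$, gives
$$F(X^*,Y)\ge c\|\pi Y\|-(\max h-\min h).\tag{D.5}$$
Hence $\pi Y(t)$ is bounded for $t\ge0$, uniformly over compact sets of initial scores.

**Step 2: Times of small leakage.** Convergence of states does not by itself imply convergence of Fenchel couplings, because the eigenvectors may align too slowly. The next lemma gives a sufficient condition.

**Lemma D.1.** *Suppose that $t_n\to\infty$, $t_n\ell(t_n)\to0$ and $X(t_n)\to P$. Then $P$ has the same supports as $X^*$, and*
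$$F(P,Y(t_n))\to0,\qquad Q_{\mathcal F}(\pi Y(t_n))\to P,\qquad\|\Pi^\perp Y(t_n)\Pi\|=o(\sqrt{t_n}).$$

*Proof.* Clearly $P\in\mathcal F$. We work with one player and drop the index. Write $X_n=X(t_n)$ and $\Theta_n=\theta'(X_n)$. The largest eigenvalue of $\Theta_n$ lies between $\theta'(1/d)$ and $\theta'(1)$. Since $Y(t)=O(t)$, equation (1) gives $\Theta_n=O(t_n)$. For every state $P'$,
$$F(P',Y(t_n))=h(P')-h(X_n)+\langle\Theta_n,X_n\rangle-\langle\Theta_n,P'\rangle.\tag{D.6}$$
By convexity, $\theta(x)-\theta(0)\le x\theta'(x)\le x\theta'(1)$. So $x\theta'(x)$ extends continuously by zero at $x=0$, and $\langle\Theta_n,X_n\rangle$ converges.

Take $P'=X^*$. The left side of (D.6) is bounded, so $\langle\Theta_n,X^*\rangle$ is bounded. Since $\Theta_n\preceq\theta'(1)I$, the matrices $\Pi\Theta_n\Pi$ are bounded. If a unit vector $z\in\operatorname{im}\Pi$ had $Pz=0$, then $z^\dagger X_nz\to0$, and steepness would force $z^\dagger\Theta_nz\to-\infty$. Hence $\operatorname{im}P=\operatorname{im}\Pi$.

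Let $\Pi_n$ be the spectral projector of $X_n$ for its $\operatorname{rank}\Pi$ largest eigenvalues. For large $n$, we have $X_n\succeq c'\Pi_n$ with a fixed $c'>0$. Therefore
$$\|\Pi_n^\perp\Pi\|^2=\operatorname{tr}[\Pi^\perp\Pi_n]\le\ell(t_n)/c'.$$
Moreover, $\Theta_n\Pi_n$ converges to the matrix $\Theta$ that equals $\theta'(P)$ on $\operatorname{im}\Pi$ and zero on its orthogonal complement. Writing $\Theta_n=\Theta_n\Pi_n+\Pi_n^\perp\Theta_n\Pi_n^\perp$, we find
$$\Pi\Theta_n\Pi=\Theta+o(1)+O(t_n\ell(t_n)),\qquad\Pi^\perp\Theta_n\Pi=O\big(1+t_n\sqrt{\ell(t_n)}\big).$$
The first estimate and (D.6) give $F(P,Y(t_n))\to0$, and (D.4) then gives the second claim. The second estimate and (1) give the third. ∎

**Step 3: Convergence in the flat case.**

*Proof of Theorem 2, Part 1.* Let $T_n=[n^2,(n+1)^2]$. By (D.2), there is a subsequence along which $n\int_{T_n}\ell\,dt\to0$. We restrict to it. Markov's inequality provides subsets $T_n'\subset T_n$, of relative measure tending to one, on which $t\ell(t)\to0$ uniformly.

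By flatness and (D.3), $\pi V$ vanishes on $\mathcal F$. Hence $\|\pi\dot Y\|=O(\sqrt\ell)$. By Cauchy–Schwarz, the variation of $\pi Y$ on $T_n$ is at most a constant times
$$\Big(n\int_{T_n}\ell\,dt\Big)^{1/2}\longrightarrow0 .$$
Since $\pi Y$ is bounded, we may pass to a further subsequence along which $\pi Y\to Z$ uniformly on $T_n$. Put $P=Q_{\mathcal F}(Z)$. By Lemma D.1 and compactness, $X(t)\to P$ uniformly on $T_n'$, and $P$ has the same supports as $X^*$.

Choose $t_n,t_n'\in T_n'$ with $t_n'-t_n\ge n$. The average of $X(t)$ over $[t_n,t_n']$ tends to $P$. So the last estimate of Lemma D.1 gives
$$\Pi^\perp V(P)\Pi=\lim_n\frac{\Pi^\perp\big(Y(t_n')-Y(t_n)\big)\Pi}{t_n'-t_n}=0 .$$
Together with $\pi V(P)=0$ and $P\in\mathcal F$, this shows that $G(P)=\Pi^\perp G(P)\Pi^\perp$.

The derivative in (D.1) is consequently $O(\ell(t))$, which is integrable. So $F(P,Y(t))$ has a limit. By Lemma D.1 along $t_n$, this limit is zero. Now (2) gives $X(t)\to P$, and $P$ is an equilibrium because it is the limit of a trajectory. ∎

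**Step 4: A symplectic obstruction.** We use the following consequence of the energy–capacity inequality ([10]; see also [11, Chapter 5]).

**Hofer's theorem.** *For every ball $B$ in a finite-dimensional symplectic vector space, there is $e(B)>0$ with the following property. If the time-one map $\varphi$ of a smooth, compactly supported Hamiltonian $H$ satisfies $\varphi(B)\cap B=\varnothing$, then $\max H-\min H\ge e(B)$.*

*Proof of Theorem 2, Part 2.* Suppose that $X(t)$ converges for every initial score in a neighborhood of some $Y^0$. The affine space $\Sigma=Y^0+\operatorname{im}V$ is invariant under the flow. Since $V$ is skew-adjoint, the formula
$$\omega(Va,Vb)=\langle a,Vb\rangle$$
defines a constant symplectic form on $\Sigma$. The Hamiltonian vector field of $H|_\Sigma$ is $V\nabla H$. In particular, $\psi_t|_\Sigma$ is the Hamiltonian flow of $h^*$.

Let $B\subset\Sigma$ be a small closed ball around $Y^0$. Define
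$$W(Y)=\min_{P\in\mathcal E}F(P,Y).$$
This function is continuous, and it is nonincreasing along the flow by (D.1). Every trajectory from $B$ converges to an equilibrium, and (D.2) supplies times $t_n\to\infty$ with $t_n\ell(t_n)\to0$. So Lemma D.1 gives $W(\psi_tY)\downarrow0$ for every $Y\in B$. By Dini's theorem, this convergence is uniform on $B$.

Since $X^*$ is not flat, there is $E\in\mathcal T$ such that $D=VE$ has $\pi D\ne0$. Skew-adjointness and (D.3) give
$$\langle D,E\rangle=0,\qquad\langle D,P\rangle=0\quad\text{for all }P\in\mathcal E.\tag{D.7}$$

Fix $\varepsilon>0$. We claim that, for all large $t$,
$$(\psi_tB+\varepsilon D)\cap\psi_tB=\varnothing.\tag{D.8}$$
Otherwise, there are $t_n\to\infty$ and points $Y_n$ such that both $Y_n$ and $Y_n+\varepsilon D$ lie in $\psi_{t_n}B$. By (D.5), we may assume that $\pi Y_n\to Z$. The function $W$ tends to zero along both sequences. So (D.4) shows that $P=Q_{\mathcal F}(Z)$ and $P'=Q_{\mathcal F}(Z+\varepsilon\pi D)$ both belong to $\mathcal E$. Strong convexity and (D.7) now give
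$$\mu\|P'-P\|^2\le\varepsilon\langle\pi D,P'-P\rangle=\varepsilon\langle D,P'-P\rangle=0 .$$
This contradicts the injectivity of $Q_{\mathcal F}$ and proves (D.8).

By (D.5), we have $|\langle E,Y\rangle|\le C$ on $\psi_tB$, with $C$ independent of $t$ and $\varepsilon$. By (D.7), the same bound holds on the compact set $\psi_tB+[0,\varepsilon]D$. Choose a compactly supported smooth function $\vartheta:\Sigma\to[0,1]$ that equals one near this set and vanishes where $|\langle E,Y\rangle|\ge C+1$. Put
$$H(Y)=\varepsilon\,\vartheta(Y)\langle E,Y\rangle .$$
The time-one map of $H$ translates $\psi_tB$ by $\varepsilon D$. By (D.8), the time-one map of $H\circ\psi_t$ therefore displaces $B$ for large $t$. Hofer's theorem gives $e(B)\le2\varepsilon(C+1)$. Since $\varepsilon$ was arbitrary, this is a contradiction. ∎

**Step 5: Generic games.**

*Proof of Corollary 1.* For each rank profile, we apply Lemma A.2 to the following sets.

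* The triples in which some $G_i$ is singular on $\ker X_i$. For fixed $X$, this is a null set of matrices $G$.
* The triples in which some edge with two mixed endpoints satisfies the condition of Definition 2 at $X$. For fixed $X$, this is a finite union of proper linear subspaces of games.

Both sets are invariant under $\mathcal G_0$. Thus, in almost every game, every equilibrium is strictly complementary, and it is flat exactly when no edge joins two mixed players. Theorem 2 gives the convergence criterion.

For uniqueness, fix an equilibrium $X^*$ of such a game. The argument for (D.3) shows that every $P\in\mathcal E$ is supported on $\operatorname{im}\Pi$, and that $G(P)$ is supported on $\operatorname{im}\Pi^\perp$. Equivalently, $P=\Pi P\Pi$ and $V_i(P)\Pi_i\in\mathbb R\Pi_i$ for all $i$. These conditions are linear, so they hold on the affine hull of $\mathcal E$. At each equilibrium, strict complementarity makes $P$ and $G(P)$ positive definite on their respective subspaces. Nearby points of the affine hull are therefore equilibria too. Hence $\mathcal E$ is compact and open in its affine hull, so it is a single point.

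Finally, apply Part 2 of Theorem 1 with the von Neumann regularizer and $r=(d_1,1)$. It gives a nonempty open set of zero-sum games with a strictly complementary equilibrium of these ranks. This equilibrium is flat, so Theorem 2 gives global convergence for all the regularizers of Section 3. ∎
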